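# Depth Extrapolation of a Single Attention Head: A Short Proof by Midpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional attention head fitted to one balanced word of parentheses can complete prefixes of every depth. This is the main theorem of Richard (2024), and we give a simpler proof of its full statement. At each position, the head steers the stack size toward the midpoint of the current edge of the training path. That midpoint lies strictly inside the range of legal stack sizes, so one inequality handles every illegal move. The same bad event accounts for memorization and for failure under the opposite sign, which the original proof does not treat. We also reprove the accompanying memorization theorem for arbitrary vocabularies, with binary labels in place of the Johnson–Lindenstrauss lemma. Neither proof uses an external result, and both improve the original bounds.

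## 1 Introduction

Self-attention can count. With opposite embeddings for the two parentheses, uniform attention returns the stack size divided by the position (Bhattamishra et al., 2020). Such counters underlie multi-layer Transformers that generate Dyck languages (Yao et al., 2021; Hayakawa and Sato, 2024). For balanced words of a fixed length, Richard (2024) showed that one head in dimension one is enough. Its weights are written in closed form from a single training word, yet it completes prefixes much deeper than that word.

The original proofs are the only ones we know. For general memorization, they build a one-hot model, compress it by the Johnson–Lindenstrauss lemma (Dasgupta and Gupta, 2003), and estimate the distortion through singular values. For parentheses, they compare the generated stack with the training stack case by case. We ask: *which property of the training word makes the head extrapolate?*

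Section 2 recalls the model and computes its logits. Section 3 shows that memorization only needs distinct labels for distinct tokens. Section 4 treats the main theorem, where the one relevant property is that the edge midpoints of the training path avoid the boundary of the legal region. Our Theorems 3.1 and 4.1 imply the theorems with the same numbers in Richard (2024). Complete proofs are in the Appendix.

## 2 Positional embeddings telescope. What remains of the logits?

### 2.1 Notation and model

The model is that of Richard (2024). Fix a training sequence $\mathbf s\in[t]^n$, token embeddings $\mathbf E_a\in\mathbb R^d$ for $a\in[t]$, and real numbers $v,\gamma$. The positional embeddings are

$$
\mathbf B_1=-\mathbf E_{s_1}+\gamma\mathbf E_{s_2},\qquad
\mathbf B_i=-\mathbf E_{s_i}+\gamma(\mathbf E_{s_{i+1}}-\mathbf E_{s_i})\quad(2\le i<n).
\tag{1}
$$

Attention is uniform, the value matrix is $v\mathbf I_d$, and the unembedding is tied to $\mathbf E$. In the context $\mathbf z_{:k}=(z_1,\dots,z_k)$, token $a$ therefore has logit

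$$
\frac vk\Big\langle\sum_{i\le k}(\mathbf E_{z_i}+\mathbf B_i),\ \mathbf E_a\Big\rangle .
\tag{2}
$$

The next token is sampled from the softmax of these logits. Generation starts from a nonempty prefix, as Eq. (2) requires, and stops at length $n$. The row $\mathbf B_n$ is never read and may be set to zero. The cross-entropy loss on $\mathbf s$ is

$$
\mathcal L=-\sum_{k=1}^{n-1}\log\mathbb P[s_{k+1}\mid\mathbf s_{:k}].
$$

### 2.2 The attended vector

Summing Eq. (1) gives, for $1\le k<n$,

$$
\sum_{i\le k}(\mathbf E_{z_i}+\mathbf B_i)=\sum_{i\le k}(\mathbf E_{z_i}-\mathbf E_{s_i})+\gamma\mathbf E_{s_{k+1}} .
\tag{3}
$$

Richard designed $\mathbf B$ to produce this identity. It is all we use about $\mathbf B$.

## 3 Distinct sign vectors memorize

On a prefix of $\mathbf s$, the right side of Eq. (3) is $\gamma\mathbf E_{s_{k+1}}$. The correct token is thus favored when $v\gamma>0$ and its embedding has a larger inner product with itself than with any other embedding. Distinct vertices of a cube have this property. Binary labels are a familiar device, both for classes (Dietterich and Bakiri, 1995) and for tokens (Bochkov, 2026).

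**Theorem 3.1.** *Let $n\ge2$, $\mathbf s\in[t]^n$ and $d\ge\log_2 n$. One can compute in deterministic polynomial time an embedding $\mathbf E\in\{0,\pm1\}^{t\times d}$ such that, whenever $v\gamma\ge0$,*

$$
\mathcal L<nt\,e^{-v\gamma/n},
$$

*and each prefix of $\mathbf s$ is completed into $\mathbf s$ with probability at least $1-nt\,e^{-v\gamma/n}$.*

**Relation to the original statement.** Richard assumes $d\ge4\log n/(\varepsilon^2/2-\varepsilon^3/3)$ with $0<\varepsilon<1$, which implies $d\ge\log_2n$. The conclusions there are the larger bounds $nt\,e^{-v\gamma/n+2\varepsilon}$ on the failure probability and $2n^2t\,e^{-v\gamma/n+2\varepsilon}$ on the loss. The cases we left out are trivial. For $n=1$ there is nothing to predict. For $v\gamma<0$ the probability bound is vacuous, and $\mathbf E=0$ has loss $(n-1)\log t<2n^2t$.

**No distortion to control.** The original proof treats an error $\varepsilon$ in the inner products as an error $\varepsilon$ in the logits, although Eq. (2) multiplies it by $v\gamma/k$. Our proof has no such step. The original theorem does not require nearly orthonormal embeddings, but Appendix A.3 provides them in the original dimension, with the same bounds.

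## 4 Completion of Dyck words by a one-dimensional head

Identify '(' with $+1$ and ')' with $-1$, and write $\Delta_k(\mathbf z)=z_1+\dots+z_k$ for the stack size. The set $\mathcal D_{2N}$ of Dyck words consists of the words of length $2N$ with $\Delta_k\ge0$ for all $k$ and $\Delta_{2N}=0$. A *Dyck prefix* is a nonempty prefix of such a word. Since the stack must be emptied in the remaining steps, every Dyck word satisfies

$$
0\le\Delta_k\le2N-k .
\tag{4}
$$

**Theorem 4.1** (Richard, 2024, with a smaller loss bound and an explicit converse). *Let $N\ge1$ and $\mathbf s\in\mathcal D_{2N}$. Take $d=1$, $\mathbf E=[1,-1]^{\mathsf T}$ and $\mathbf B$ as in Eq. (1). This model has $2N+3$ weights: two in $\mathbf E$, $2N$ in $\mathbf B$, and $v$. Suppose that $v\gamma>N^2$. Then*

$$
\mathcal L<2Ne^{-N}<8N^2e^{-N},
$$

*and each of the following holds with probability at least $1-2Ne^{-N}$.*

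- ***Memorization.*** *Any given prefix of $\mathbf s$ is completed into $\mathbf s$.*
- ***Generalization.*** *If $\gamma=-1/2$, so that the hypothesis reads $-v>2N^2$, any given Dyck prefix, whatever its depth, is completed into a word of $\mathcal D_{2N}$.*
- ***Converse.*** *If $\gamma>0$, any given prefix $\mathbf z_{:r}$ with $\Delta_r(\mathbf z)\ne\Delta_r(\mathbf s)$ is completed into a word outside $\mathcal D_{2N}$.*

**The midpoint.** By Eq. (3), the head compares the current stack size with the threshold $\Delta_k(\mathbf s)-\gamma s_{k+1}$, and for $v<0$ it prefers the step toward that threshold. At $\gamma=-1/2$ the threshold equals

$$
\tfrac12\big(\Delta_k(\mathbf s)+\Delta_{k+1}(\mathbf s)\big).
$$

This is the average of two distinct integers in the interval of Eq. (4). From either end of that interval, the preferred step therefore points inward. For example, $\mathbf s=$ '()()⋯()' has constant threshold $1/2$, so its head opens on an empty stack and closes otherwise.

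**Comparison with the original proof.** We keep from Richard (2024) the identity (3), the union bound, and the list of two illegal moves. The midpoint replaces both the discussion of attraction between the two paths and the case analysis at the boundaries. Our generalization argument never asks which stack is higher or which token comes next in $\mathbf s$. In addition, one event serves all three assertions. This gives a proof of the converse, which the original paper supports only by an informal discussion of stability.

**A sharper constant.** The proof bounds the loss and each failure probability by $\sum_{k<2N}e^{-2v\gamma/k}$. Since $2N^2/k\ge N+(2N-k)/2$, this sum is less than $e^{-N}\sum_{j\ge1}e^{-j/2}<2e^{-N}$. Hence $2Ne^{-N}$ may be replaced by $2e^{-N}$ throughout.

## 5 Discussion

In this model, memorization comes from distinct labels, and extrapolation comes from thresholds inside the legal region. The training word is only a source of such thresholds. With $-v>2N^2$, the generalization argument applies unchanged to any positional embedding satisfying

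$$
\tfrac12\le-\sum_{i\le k}\mathbf B_i\le2N-k-\tfrac12\qquad(1\le k<2N).
$$

So a whole convex set of positional embeddings extrapolates. Two questions follow. Can gradient training, which failed to extrapolate in Richard's experiments, be biased toward this set? And what replaces the threshold when there are several bracket types, so that the stack size no longer determines the legal moves?

## Appendix

### A.1 Proof of the memorization theorem

*Proof of Theorem 3.1.* At most $n\le2^d$ tokens occur in $\mathbf s$. Give them distinct vectors of $\{\pm1\}^d$ by counting in binary, and give all other tokens the zero vector. For $a=s_{k+1}$ and $b\ne a$, we then have $\langle\mathbf E_a,\mathbf E_a-\mathbf E_b\rangle\ge1$. By Eqs. (2) and (3),

$$
-\log\mathbb P[a\mid\mathbf s_{:k}]
=\log\Big(1+\sum_{b\ne a}e^{-\frac{v\gamma}k\langle\mathbf E_a,\mathbf E_a-\mathbf E_b\rangle}\Big)
\le t\,e^{-v\gamma/n}.
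$$

Summing over $k<n$ bounds $\mathcal L$. The prefix $\mathbf s_{:r}$ is completed into $\mathbf s$ with probability $\prod_{k=r}^{n-1}\mathbb P[s_{k+1}\mid\mathbf s_{:k}]\ge e^{-\mathcal L}\ge1-\mathcal L$. $\square$

### A.2 Proof of the main theorem

*Proof of Theorem 4.1.* Let $\mathbf z$ be the completed word. Put $h_k=\Delta_k(\mathbf z)$, $g_k=\Delta_k(\mathbf s)$ and $m_k=g_k-\gamma s_{k+1}$. By Eqs. (2) and (3), the next token $x=\pm1$ has logit $vx(h_k-m_k)/k$, so

$$
\frac{\mathbb P[x\mid\mathbf z_{:k}]}{\mathbb P[-x\mid\mathbf z_{:k}]}=e^{-2v\gamma u/k},
\qquad\text{where } u=\frac{x(m_k-h_k)}{\gamma}.
$$

Call the step $x$ a *slip* if $u\ge1$. In any context at most one token is a slip, and its probability is at most $e^{-2v\gamma/k}<e^{-N}$. With probability at least $1-2Ne^{-N}$, generation therefore makes no slip. We show that each assertion holds on this event.

**Memorization.** A step $x=-s_{k+1}$ has

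$$
u=1+x(g_k-h_k)/\gamma .
\tag{5}
$$

A first departure from $\mathbf s$ would have $h_k=g_k$, hence $u=1$, and would be a slip. The same value of $u$ gives $\mathcal L=\sum_{k<2N}\log(1+e^{-2v\gamma/k})<2Ne^{-N}$.

**Generalization.** For $\gamma=-1/2$ we have $u=2x(h_k-m_k)$ and $m_k=(g_k+g_{k+1})/2$. By Eq. (4), $g_k$ and $g_{k+1}$ are distinct integers in $[0,2N-k]$, so

$$
\tfrac12\le m_k\le2N-k-\tfrac12 .
$$

It is thus a slip to close at $h_k=0$. It is also a slip to open at $h_k=2N-k$, that is, when exactly $N$ parentheses have been opened. A Dyck prefix contains neither move, so $\mathbf z$ contains neither. Its stack is never negative and it opens at most $N$ parentheses in $2N$ steps, so $\mathbf z\in\mathcal D_{2N}$.

**Converse.** If $\mathbf z\in\mathcal D_{2N}$, the gap $|g_k-h_k|$ is positive at $k=r$ and zero at $k=2N$, so some generated step shrinks it. That step has $x=-s_{k+1}$ and $x(g_k-h_k)>0$. Since $\gamma>0$, Eq. (5) makes it a slip. $\square$

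### A.3 Optional refinement: nearly orthonormal embeddings

Neither proof above uses this subsection. Let $n\ge2$, $0<\varepsilon<1$ and $d\ge4\log n/(\varepsilon^2/2-\varepsilon^3/3)$. We show that the bounds of Theorem 3.1 also hold for a real embedding whose Gram matrix on the tokens of $\mathbf s$ is entrywise within $\varepsilon$ of the identity. The construction is the greedy one from coding theory (Gilbert, 1952).

Put $\rho=\varepsilon/(1+\varepsilon)$. Draw the sign vectors uniformly, one at a time, and reject a draw if its inner product with an accepted vector exceeds $\rho d$ in absolute value. By Hoeffding (1963), a sum of $d$ independent uniform signs exceeds $\rho d$ in absolute value with probability at most $2e^{-d\rho^2/2}$. The AM–GM inequality gives $(1+\varepsilon)^2(3-2\varepsilon)\le(5/3)^3<6$, so

$$
\frac{d\rho^2}2\ge\frac{12\log n}{(1+\varepsilon)^2(3-2\varepsilon)}\ge2\log n .
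$$

Each draw is rejected with probability at most $2(n-1)/n^2\le1/2$, so the procedure takes expected polynomial time.

Multiply the accepted vectors by $\sqrt{(1+\varepsilon)/d}$, and keep the zero vector for tokens absent from $\mathbf s$. The accepted vectors now have squared norm $1+\varepsilon$ and pairwise inner products at most $\varepsilon$ in absolute value. Hence $\langle\mathbf E_a,\mathbf E_a-\mathbf E_b\rangle\ge1$ for every $a$ in $\mathbf s$ and every $b\ne a$. This is the only property of $\mathbf E$ used for the bounds in Appendix A.1.
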